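\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled]{algorithm2e}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Reg}{\mathsf{Regret}}
\newcommand{\MReg}{\overline{\mathsf{Regret}}}
\newcommand{\CCV}{\mathsf{CCV}}

\title{Constrained Contextual Bandits with Adversarial Contexts:\\ A Short Proof by Optimism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a constrained contextual bandit with $K$ actions, $T$ adversarially chosen contexts, and regression oracles whose total squared error is at most $U$. \citet{ss26} proved that a penalized form of $\mathsf{SquareCB}$ has regret $O(\sqrt{KTU})$ and cumulative positive violation $O(\sqrt{KTU}\log T)$, with no margin assumption. We give a short, self-contained proof of their theorem, for the same algorithm and with slightly smaller constants. We read the logarithmic barrier as an exploration bonus, so that each round is handled by the usual three-step argument for upper confidence bounds. The hinge penalty enters only as a convex Lipschitz function, and no multiplier or subgradient appears. The same viewpoint leads to a variant whose learning rates are fixed in advance and whose violation is $O(\sqrt{KTU\log T})$.
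\end{abstract}

\section{Introduction}

In a constrained contextual bandit, a learner repeatedly sees a context, picks an action, and receives a noisy reward and a noisy cost. It aims to earn as much as the best feasible policy while keeping its cumulative constraint violation ($\CCV$) small. Budgets and safety limits are typical sources of such costs.

The problem is harder when an adversary chooses the contexts and no strictly feasible policy need exist. There is then no context distribution to average over, and no margin with which to bound the price of the constraint. \citet{ss26} nevertheless obtained square-root rates. Their proof extends the inverse gap weighting inequality of \citet{fr20} to a hinge penalty, sums it into a regret decomposition, and solves that inequality with an exponential Lyapunov function.

We show that their algorithm can be analyzed as an ordinary optimistic algorithm. If it plays the distribution $p$, give action $a$ a bonus proportional to $1/p(a)$. This bonus covers the prediction error of every action, up to a term that the oracle controls (Lemma~\ref{lem:conf}). Moreover, $p$ is greedy for the predicted objective plus the bonus (Lemma~\ref{lem:greedy}). Hence the predicted objective at $p$ is nearly as large as the true reward of any feasible benchmark, and the theorem follows by summing over rounds.

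\paragraph{Contributions.}
Theorem~\ref{thm:main} recovers all four bounds of the main theorem of \citet{ss26}, for their algorithm and parameters, uniformly over rounds and benchmarks. Beyond elementary calculus and inequalities, the proof uses only Azuma--Hoeffding. Section~\ref{sec:variant}, which that proof does not need, gives the reward and the cost separate bonuses. This removes the history-dependent learning rate and saves a factor $\sqrt{\log T}$ in the violation. Table~\ref{tab} lists the bounds.

\begin{table}[t]
\centering\small
\caption{Guarantees for adversarial contexts, against a benchmark that is feasible in expectation in every round.}
\label{tab}
\begin{tabular}{@{}llll@{}}
\toprule
\textbf{Work} & \textbf{Regret} & \textbf{Positive violation} & \textbf{Margin}\\
\midrule
\citet{pgg26} & $O(\sqrt{KTU}/\rho)$ & $O(\sqrt{KTU})$ & known $\rho>0$\\
\citet{ss26}, reproved in Theorem~\ref{thm:main} & $O(\sqrt{KTU})$ & $O(\sqrt{KTU}\log T)$ & none\\
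Theorem~\ref{thm:variant} & $O(\sqrt{KTU})$ & $O(\sqrt{KTU\log T})$ & none\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}

\paragraph{Regression reductions.}
Inverse gap weighting goes back to \citet{al99} and underlies $\mathsf{SquareCB}$ \citep{fr20}. Its log-barrier form appears in \citet{fgmz20}. Our two lemmas are familiar tools from this literature. Lemma~\ref{lem:conf} is the AM--GM step in the analysis of $\mathsf{SquareCB}$. For a linear objective, Lemma~\ref{lem:greedy} is the low-regret and good-coverage property used by \citet{ahk14} and \citet{sx22}; \citet{qz26} derive it from first-order optimality, as we do. Optimism with inverse-frequency bonuses for general function classes was developed by \citet{xz20}. Our contribution is to apply these tools directly to the nonlinear penalized objective.

\paragraph{Constrained contextual bandits.}
Without a margin, \citet{ssf23} and \citet{gl24} obtain rates of order $T^{3/4}$ for stochastic contexts. \citet{ss26a} obtain that order for adversarial contexts and the present benchmark. The only earlier proof of the square-root theorem that we know is that of \citet{ss26}. Under a known Slater margin, \citet{pgg26} bound the positive violation by choosing a capped multiplier afresh in each round. Section~\ref{sec:variant} uses their selection rule.

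\paragraph{Constrained online optimization.}
The exponential potential, and the way it absorbs the error terms, come from \citet{sv24}. We keep this step of \citet{ss26}, along with their summation of the learning rates and their concluding concentration argument.

\section{Problem Formulation}

In round $t=1,\dots,T$, an adversary who knows the past picks a context $x_t\in\mathcal X$. The learner picks $p_t$ in the simplex $\Delta_K$, draws $a_t\sim p_t$, and sees a reward $r_t\in[-1,1]$ and a cost $c_t\in[-1,1]$.

\begin{assumption}[Realizability]\label{ass}
There are fixed unknown functions $f^\star,g^\star:\mathcal X\times[K]\to[-1,1]$, belonging to known classes, such that $r_t$ and $c_t$ have conditional means $f^\star(x_t,a_t)$ and $g^\star(x_t,a_t)$ given the past, $x_t$ and $a_t$.
\end{assumption}

We write $f^\star_t=f^\star(x_t,\cdot)$ and $g^\star_t=g^\star(x_t,\cdot)$ for the mean vectors, and $u^+=\max\{u,0\}$. Squares and reciprocals of vectors are taken coordinatewise.

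\subsection{Offline Benchmark}

For a policy $\pi^\star:\mathcal X\to\Delta_K$, put $\mu_t=\pi^\star(x_t)$. The policy is \emph{feasible} if $\ip{g_t^\star}{\mu_t}\le0$ for all $t\le T$. As in \citet{ss26}, at least one such policy is assumed to exist. The benchmark may be selected in hindsight.

\subsection{Performance Metrics}

Regret and violation each have a version in conditional means and a realized version:
\begin{align*}
\MReg_t(\pi^\star)&=\sum_{\tau\le t}\ip{f^\star_\tau}{\mu_\tau-p_\tau},
&\CCV_t^+&=\sum_{\tau\le t}\ip{g^\star_\tau}{p_\tau}^+,\\
\Reg_t(\pi^\star)&=\sum_{\tau\le t}\big(\ip{f^\star_\tau}{\mu_\tau}-r_\tau\big),
&\CCV_t&=\sum_{\tau\le t}c_\tau .
\end{align*}

\subsection{Online Regression Oracle}

Given $x_t$, the oracles supply predictions $\hat f_t,\hat g_t\in[-1,1]^K$ before $p_t$ is chosen. Their errors are
\[
e^f_t=\ip{(\hat f_t-f^\star_t)^2}{p_t},\qquad e^g_t=\ip{(\hat g_t-g^\star_t)^2}{p_t}.
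\]
Fix $\delta\in(0,1)$. The learner knows a number $U=U_T\ge1$ such that, with probability at least $1-\delta/3$,
\begin{equation}\label{eq:oracle}
\sum_{t\le T}e^f_t\le U\qquad\text{and}\qquad\sum_{t\le T}e^g_t\le U.
\end{equation}
On this event, Cauchy--Schwarz shows that for every $t\le T$,
\begin{equation}\label{eq:cs}
\sum_{\tau\le t}|\ip{\hat f_\tau-f^\star_\tau}{p_\tau}|\le\sqrt{tU}
\qquad\text{and}\qquad
\sum_{\tau\le t}|\ip{\hat g_\tau-g^\star_\tau}{p_\tau}|\le\sqrt{tU}.
\end{equation}

\section{Preliminaries}

In this section $\eta>0$, $p\in\Delta_K$ has positive coordinates, and $\mu\in\Delta_K$ is arbitrary. We call the vector $\eta/p$ the \emph{bonus}. Its mean under $p$ is $\eta K$.

\begin{lemma}[The bonus covers the error]\label{lem:conf}
For every $v\in\mathbb R^K$,
\[
|\ip v\mu|\le\ip{\eta/p}{\mu}+\frac{\ip{v^2}{p}}{4\eta}.
\]
\end{lemma}

\begin{proof}
By AM--GM, $|v(a)|\le\eta/p(a)+p(a)v(a)^2/(4\eta)$. Bound $p(a)v(a)^2$ by $\ip{v^2}p$ and average over $a\sim\mu$.
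\end{proof}

\begin{lemma}[The barrier maximizer is greedy]\label{lem:greedy}
If $L:\Delta_K\to\mathbb R$ is concave and $p$ maximizes $L(p)+\eta\sum_a\log p(a)$ over $\Delta_K$, then
\[
L(\mu)+\ip{\eta/p}{\mu}\le L(p)+\eta K.
\]
\end{lemma}

\begin{proof}
Move from $p$ to $p+s(\mu-p)$ for small $s>0$. By concavity, the change in $L$ is at least $s(L(\mu)-L(p))$. The barrier changes by $s\ip{\eta/p}{\mu-p}+O(s^2)$. The total change is nonpositive. Divide by $s$ and let $s\to0$.
\end{proof}

\section{Algorithm Design and Analysis}

We first recall the algorithm, then bound a single round, and finally sum over rounds.

\paragraph{Comparison with \citet{ss26}.}
Their analysis measures the prediction error along $\mu_t-p_t$. To do so, it linearizes the hinge through the KKT conditions, derives an exact identity, and estimates one term by a $\chi^2$ divergence. It is then left with a penalty-weighted square-root error, which needs its own summation argument. We instead compare truth and prediction only at $\mu_t$. At $p_t$ we keep the predicted objective, whose hinge term is exactly the queue increment. None of the steps just listed is then needed. The errors at $p_t$ are paid for once, without weights, through \eqref{eq:cs}.

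\subsection{The Surrogate Rewards}

Algorithm~\ref{alg} is the algorithm of \citet{ss26}, with the parameters of their main theorem. Its queue $Q(t)$, potential $\Phi_t$ and penalty weight $\beta_t$ are determined by the nonnegative increments $q_t$:
\begin{equation}\label{eq:queue}
Q(t)=\sum_{\tau\le t}q_\tau,\qquad \Phi_t=e^{\lambda Q(t)},\qquad \beta_t=\lambda\Phi_{t-1}.
\end{equation}
Thus $\Phi_0=1$, and $\beta_\tau\le\lambda\Phi_t$ whenever $\tau\le t$. The parameters are
\begin{equation}\label{eq:par}
\lambda=\frac1{20\sqrt{KTU}},\qquad z_t=\max\{1,\beta_t^2\},\qquad S_t=\sum_{\tau\le t}z_\tau,\qquad \gamma_t=\frac1{2z_t}\sqrt{\frac{KS_t}U}.
\end{equation}
The surrogate reward is the concave function
\[
\hat L_t(p)=\ip{\hat f_t}p-\beta_t\ip{\hat g_t}p^+.
\]
The barrier in Algorithm~\ref{alg} tends to $-\infty$ at the boundary of the simplex, so $p_t$ exists and has positive coordinates.

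\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Penalized $\mathsf{SquareCB}$ \citep{ss26}}\label{alg}
\For{$t=1,\dots,T$}{
Receive $x_t,\hat f_t,\hat g_t$, and compute $\beta_t,\gamma_t$ from \eqref{eq:queue} and \eqref{eq:par}\;
Let $p_t$ maximize $\hat L_t(p)+\frac1{2\gamma_t}\sum_a\log p(a)$ over $\Delta_K$\;
Play $a_t\sim p_t$, pass the feedback to the oracles, and set $q_t=\ip{\hat g_t}{p_t}^+$\;
}
\end{algorithm}

\subsection{Analysis: The Optimism Inequality}

\begin{proposition}[Optimism]\label{prop}
In every round of Algorithm~\ref{alg}, and for every feasible benchmark,
\[
\ip{f^\star_t}{\mu_t}\le\ip{\hat f_t}{p_t}-\beta_tq_t+\frac K{2\gamma_t}+\gamma_t\big(e^f_t+\beta_t^2e^g_t\big).
\]
\end{proposition}

\begin{proof}
Drop the index $t$. Since $\ip{g^\star}\mu^+=0$ and $u\mapsto u^+$ is $1$-Lipschitz,
\begin{align*}
\ip{f^\star}\mu
&\le\hat L(\mu)+|\ip{\hat f-f^\star}\mu|+|\ip{\beta(\hat g-g^\star)}\mu|\\
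&\le\hat L(\mu)+\frac{\ip{1/p}\mu}{2\gamma}+\gamma(e^f+\beta^2e^g)
&&\text{(Lemma~\ref{lem:conf} twice, $\eta=\tfrac1{4\gamma}$)}\\
&\le\hat L(p)+\frac K{2\gamma}+\gamma(e^f+\beta^2e^g)
&&\text{(Lemma~\ref{lem:greedy}, $\eta=\tfrac1{2\gamma}$).}
\end{align*}
Finally, $\hat L(p)=\ip{\hat f}p-\beta q$.
\end{proof}

\subsection{Main Result}

Put $\ell_t=\log\big(4t+6\sqrt{KUt}+2\big)$.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass} holds and that \eqref{eq:oracle} has probability at least $1-\delta/3$. Then, with probability at least $1-\delta$, Algorithm~\ref{alg} satisfies, for all $t\le T$ and all feasible $\pi^\star$ at once,
\begin{align}
\MReg_t(\pi^\star)&\le4\sqrt{KUt}+1,\label{eq:r1}\\
\CCV^+_t&\le20\sqrt{KTU}\,\ell_t+\sqrt{tU},\label{eq:v1}\\
\Reg_t(\pi^\star)&\le4\sqrt{KUt}+1+\sqrt{8t\log(3T/\delta)},\label{eq:r2}\\
\CCV_t&\le\CCV^+_t+\sqrt{8t\log(3T/\delta)}.\label{eq:v2}
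\end{align}
\end{theorem}

The main theorem of \citet{ss26} is this statement with $5$ in place of $4$ in the two regret bounds, and $10$ in place of $6$ in $\ell_t$.

\begin{proof}
Work on the event \eqref{eq:oracle}. Fix $t$ and a feasible $\pi^\star$, and let
\[
D_t=\sum_{\tau\le t}\big(\ip{f^\star_\tau}{\mu_\tau}-\ip{\hat f_\tau}{p_\tau}\big).
\]

\emph{Step 1: summation.} For $\tau\le t$, the choices \eqref{eq:par} give
\[
\frac K{2\gamma_\tau}=\sqrt{KU}\,\frac{S_\tau-S_{\tau-1}}{\sqrt{S_\tau}}\le2\sqrt{KU}\big(\sqrt{S_\tau}-\sqrt{S_{\tau-1}}\big),
\qquad
\gamma_\tau\max\{1,\beta_\tau^2\}\le\frac12\sqrt{\frac{KS_t}U}.
\]
So the last two terms of Proposition~\ref{prop} sum to at most $3\sqrt{KUS_t}$. Since $\sqrt{S_t}\le\sqrt t\,(1+\lambda\Phi_t)$ and $3\lambda\sqrt{KUt}\le\frac14$,
\begin{equation}\label{eq:sum}
D_t+\sum_{\tau\le t}\beta_\tau q_\tau\le3\sqrt{KUt}+\tfrac14\Phi_t .
\end{equation}

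\emph{Step 2: telescoping.} We have $0\le\lambda q_\tau\le\frac14$, and $e^u-1\le\frac u{1-u}\le\frac43u$ on $[0,\frac14]$. Hence $\Phi_\tau-\Phi_{\tau-1}\le\frac43\beta_\tau q_\tau$. The sum in \eqref{eq:sum} is therefore at least $\frac34(\Phi_t-1)$, and
\[
D_t+\tfrac12\Phi_t\le3\sqrt{KUt}+1.
\]
Using $\Phi_t\ge0$ for the first bound below and $D_t\ge-2t$ for the second, we get
\begin{equation}\label{eq:solved}
D_t\le3\sqrt{KUt}+1,\qquad Q(t)\le\ell_t/\lambda .
\end{equation}

\emph{Step 3: true and realized values.} By \eqref{eq:cs},
\begin{equation}\label{eq:true}
\MReg_t(\pi^\star)\le D_t+\sqrt{tU},\qquad
\CCV^+_t\le\sum_{\tau\le t}\ip{\hat g_\tau}{p_\tau}^++\sqrt{tU}.
\end{equation}
The last sum equals $Q(t)$, so \eqref{eq:solved} yields \eqref{eq:r1} and \eqref{eq:v1}.

The sums $\sum_{\tau\le t}(\ip{f^\star_\tau}{p_\tau}-r_\tau)$ and $\sum_{\tau\le t}(c_\tau-\ip{g^\star_\tau}{p_\tau})$ do not involve $\pi^\star$. They are martingales with increments in $[-2,2]$. By Azuma--Hoeffding, such a martingale exceeds $y>0$ at time $t$ with probability at most $e^{-y^2/(8t)}$. Take $y=\sqrt{8t\log(3T/\delta)}$. A union bound over these $2T$ events and the failure of \eqref{eq:oracle} gives \eqref{eq:r2} and \eqref{eq:v2}, with total failure probability at most $\delta$.
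\end{proof}

\subsection{A Variant with Separate Bonuses}\label{sec:variant}

In Algorithm~\ref{alg} a single bonus covers both errors, so $\gamma_t$ has to track the growing penalty. The optimistic reading suggests using the upper estimate $\hat f_t+\eta_t/p_t$ for the reward and the lower estimate $\hat g_t-\kappa/p_t$ for the cost. We keep \eqref{eq:queue}, but now set
\[
\eta_t=\sqrt{\frac U{Kt}},\qquad \kappa=\sqrt{\frac{U\ell_T}{KT}},\qquad \lambda=\frac\kappa U,\qquad q_t=\big(\ip{\hat g_t}{p_t}-K\kappa\big)^+ .
\]
In round $t$, for $\theta\ge0$, define
\begin{equation}\label{eq:igw}
p^\theta(a)=\frac{\eta_t+\theta\kappa}{\nu-\hat f_t(a)+\theta\hat g_t(a)},\qquad h(\theta)=\ip{\hat g_t}{p^\theta}-K\kappa,
\end{equation}
where $\nu>\max_a(\hat f_t(a)-\theta\hat g_t(a))$ is chosen to make the total mass one. On this range of $\nu$, the mass falls from $\infty$ to $0$ with negative derivative. Hence $\nu$ is unique, and $h$ is continuous by the implicit function theorem.

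We select the multiplier by the three-case rule of \citet{pgg26}, with $\beta_t$ as the cap. If $h(0)\le0$, take $\theta_t=0$. Otherwise, if $h(\beta_t)\ge0$, take $\theta_t=\beta_t$. In the remaining case, take a zero $\theta_t\in(0,\beta_t)$ of $h$. The learner plays $p_t=p^{\theta_t}$. In all three cases,
\begin{equation}\label{eq:slack}
\theta_th(\theta_t)=\beta_th(\theta_t)^+=\beta_tq_t .
\end{equation}

\begin{theorem}\label{thm:variant}
Theorem~\ref{thm:main} holds for this variant, with \eqref{eq:v1} improved to
\[
\CCV_t^+\le2\sqrt{KTU/\ell_T}\;\ell_t+\sqrt{tU}.
\]
\end{theorem}

In particular, $\CCV_T^+=O(\sqrt{KTU\log(T+1)})$. Indeed, $\ell_T=O(\log(T+1))$ when $KU\le T$, and otherwise the trivial bound $\CCV^+_T\le T$ suffices.

\begin{proof}
Fix a round and drop its index. By \eqref{eq:igw}, all coordinates of $\hat f-\theta\hat g+(\eta+\theta\kappa)/p$ equal $\nu$. Averaging this vector under $p$ and using \eqref{eq:slack} gives $\nu=\ip{\hat f}p-\beta q+K\eta$. Averaging it under $\mu$, and applying Lemma~\ref{lem:conf} with $\eta$ to the reward error and with $\kappa$ to the cost error, gives
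\[
\ip{f^\star}\mu\le\ip{f^\star-\theta g^\star}\mu\le\nu+\frac{e^f}{4\eta}+\frac{\theta e^g}{4\kappa}.
\]
Sum over $\tau\le t$ on the event \eqref{eq:oracle}, using $\eta_\tau\ge\eta_t$ and $\theta_\tau\le\beta_\tau\le\lambda\Phi_t$:
\[
D_t+\sum_{\tau\le t}\beta_\tau q_\tau\le K\sum_{\tau\le t}\eta_\tau+\frac U{4\eta_t}+\frac{\lambda U}{4\kappa}\Phi_t\le3\sqrt{KUt}+\tfrac14\Phi_t.
\]
This is \eqref{eq:sum}. Also $\lambda q_\tau\le\kappa(1-K\kappa)^+/U\le\frac14$, so Step~2 applies unchanged and gives \eqref{eq:solved}. Step~3 changes only in that the sum in \eqref{eq:true} is now at most
\[
Q(t)+K\kappa t\le\sqrt{KTU/\ell_T}\,\Big(\ell_t+\frac tT\ell_T\Big)\le2\sqrt{KTU/\ell_T}\;\ell_t .
\]
The last inequality holds because $t\mapsto\ell_t$ is concave and $\ell_0>0$.
\end{proof}

\section{Conclusion}

The algorithm of \citet{ss26} is optimistic with respect to a bonus proportional to $1/p_t$. Their theorem follows from this fact, one summation, and the telescoping of an exponential. Giving the cost its own bonus makes the learning rates deterministic and lowers the violation to $O(\sqrt{KTU\log T})$. We do not address whether the remaining logarithm is necessary.

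\section*{AI Disclosure}
This paper was written by Claude, an AI system.

\begin{thebibliography}{99}\small

\bibitem[Abe and Long(1999)]{al99}
N.~Abe and P.~M. Long. Associative reinforcement learning using linear probabilistic concepts. In \emph{ICML}, 1999.

\bibitem[Agarwal et~al.(2014)]{ahk14}
A.~Agarwal, D.~Hsu, S.~Kale, J.~Langford, L.~Li, and R.~E. Schapire. Taming the monster: A fast and simple algorithm for contextual bandits. In \emph{ICML}, 2014.

\bibitem[Foster et~al.(2020)]{fgmz20}
D.~J. Foster, C.~Gentile, M.~Mohri, and J.~Zimmert. Adapting to misspecification in contextual bandits. In \emph{NeurIPS}, 2020.

\bibitem[Foster and Rakhlin(2020)]{fr20}
D.~J. Foster and A.~Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. In \emph{ICML}, 2020.

\bibitem[Guo and Liu(2024)]{gl24}
H.~Guo and X.~Liu. Stochastic constrained contextual bandits via Lyapunov optimization based estimation to decision framework. In \emph{COLT}, 2024.

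\bibitem[Pandit et~al.(2026)]{pgg26}
K.~Pandit, S.~Ganguly, and A.~Ghosh. Cancellation-free constrained SquareCB for safe controller selection. arXiv:2611.21880, 2026.

\bibitem[Qin and Zhang(2026)]{qz26}
H.~Qin and C.~Zhang. Taming the monster every context: Complexity measure and unified framework for offline-oracle efficient contextual bandits. arXiv:2602.09456, 2026.

\bibitem[Sarkar and Sinha(2026a)]{ss26a}
D.~Sarkar and A.~Sinha. A simple reduction scheme for constrained contextual bandits with adversarial contexts via regression. arXiv:2602.05019, 2026.

\bibitem[Sarkar and Sinha(2026b)]{ss26}
D.~Sarkar and A.~Sinha. Constrained contextual bandits with adversarial contexts. arXiv:2605.06190, 2026.

\bibitem[Simchi-Levi and Xu(2022)]{sx22}
D.~Simchi-Levi and Y.~Xu. Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. \emph{Mathematics of Operations Research}, 47(3), 2022.

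\bibitem[Sinha and Vaze(2024)]{sv24}
A.~Sinha and R.~Vaze. Optimal algorithms for online convex optimization with adversarial constraints. In \emph{NeurIPS}, 2024.

\bibitem[Slivkins et~al.(2023)]{ssf23}
A.~Slivkins, K.~A. Sankararaman, and D.~J. Foster. Contextual bandits with packing and covering constraints: A modular Lagrangian approach via regression. In \emph{COLT}, 2023. Extended version, with X.~Zhou, arXiv:2211.07484.

\bibitem[Xu and Zeevi(2020)]{xz20}
Y.~Xu and A.~Zeevi. Upper counterfactual confidence bounds: A new optimism principle for contextual bandits. arXiv:2007.07876, 2020.

\end{thebibliography}
\end{document}
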